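# Computing All Polynomial Invariants of Nonsingular Triangular Programs with Relaxed Initial Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven methods learn polynomial loop invariants up to a degree chosen by the user, and they cannot tell whether an invariant of higher degree has been missed. For a fixed initial state this is unavoidable, because the ideal of all polynomial invariants of a polynomial program is not computable. Fractional sampling, introduced by Yao et al. to obtain better training data, treats the initial values as variables. We show that this relaxation changes what is computable.

We consider nonsingular triangular programs with arbitrary nondeterministic control flow. A variable may be updated by any polynomial in itself and in earlier variables, provided that the polynomial involves the variable itself. Invertible linear blocks are also allowed. We give an algorithm that computes all polynomial equalities between the initial and current values of such a program, with no bound on the degree. For the same class with a fixed initial state, we show that no such algorithm exists. For single-path triangular loops, the algorithm does not need the nonsingularity assumption.

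## 1 Introduction

A proof of correctness for a numerical program often rests on a polynomial equality that holds on every iteration of a loop. Data-driven tools find such equalities by fitting a template to execution traces [20, 21]. The template contains the monomials up to some degree *maxDeg*. If verification fails, the user cannot tell whether a larger *maxDeg* would help.

A complete answer is a finite basis for the ideal of all polynomial invariants, called the *strongest polynomial invariant*. It is computable for affine programs [9], and for certain loops whose variables have exponential-polynomial or hypergeometric closed forms [11, 13, 18]. Going further meets three obstacles.

(i) *No closed forms.* An assignment as simple as $x:=x^2+1$ leaves these classes.

(ii) *Unbounded degree.* The degree of an invariant is not bounded by the number of variables and the degree of the assignments.

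(iii) *Branching.* With branches and a fixed initial state, the strongest polynomial invariant is not computable [9].

```
(a)  while (*) {
       if (*)  (x, s) = (x^2, s*(1 + x));
       else    (x, s) = (x^3, s*(1 + x + x^2));
     }

(b)  while (*) {
       (x, y, z) = (x + 1, x*y, (x + T)*z);
     }
```

**Figure 1.** Two nonlinear loops. In (b), $T$ is a positive integer constant.

Figure 1 illustrates the difficulties. We mark initial values with a superscript $\circ$. Loop (a) branches, grows doubly exponentially, and satisfies $s(1-x^\circ)=s^\circ(1-x)$. Loop (b) is quadratic in three variables, yet the simplest polynomial relation between its initial and current values has degree $T+2$.

Relations of this kind are the target of *fractional sampling* [21]. That method varies the initial values, learns an invariant that mentions them, and then substitutes the original values. It was proposed to make training easier. In this paper, we show that on a large class of nonlinear programs, which includes both loops of Figure 1, the relaxed problem can be solved completely while the original problem cannot. The algorithm has three ingredients.

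**Difference towers with nonlinear steps.** We replace closed forms by towers of difference fields. Karr's theory of summation [12] builds such towers from sums and products. We add steps of arbitrary polynomial degree, interleaved with sums and products in any order, and show that first-order linear equations remain decidable.

**Embedding of a loop body.** We show that some iterate of every nonsingular triangular loop body embeds in such a tower. This determines how many independent conserved quantities the body has.

**Reduction of branching to single paths.** We prove that the rational functions that are periodic under each cycle of the program form a finite extension of those conserved by all cycles. Finitely many single-path computations then certify that no invariant is missing.

Our results are the following. Throughout, branch conditions are treated as nondeterministic and invariants are equalities.

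- The strongest relaxed invariant of a nonsingular triangular program is computable at every location (Theorem 3.1). In particular, a sufficient *maxDeg* is computable.
- For single-path triangular loops, the same holds without nonsingularity (Corollary 5.7).
- With a fixed initial state, the strongest invariant of nonsingular triangular programs is not computable (Theorem 6.1).

We give definitions in §2 and outline the algorithm in §3. We treat a single loop body in §4, arbitrary control flow in §5, and fixed initial states in §6. Related work is discussed in §7. The appendices contain the two longer proofs.

## 2 Background

### 2.1 Relaxed Invariants

Let $k=\overline{\mathbb Q}$ and $x=(x_1,\dots,x_n)$. A *program* is a finite directed graph of locations with an entry location $q_0$. Each edge $e$ carries a simultaneous assignment $x:=f_e(x)$, where $f_e$ is a polynomial map over $k$. Every path is a possible execution, and $f_w$ denotes the map computed along the path $w$.

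For a set $W$ of paths, put
$$I(W)=\{P\in k[x^\circ,x] : P(x^\circ,f_w(x^\circ))=0 \text{ identically for all } w\in W\}.$$
The *strongest relaxed invariant* at a location $q$ is the ideal $I_q=I(W)$, where $W$ is the set of paths from $q_0$ to $q$. These ideals are inductive: if $e$ leads from $q$ to $q'$ and $P\in I_{q'}$, then $P(x^\circ,f_e(x))\in I_q$. If the program has rational coefficients, so does the reduced Gröbner basis of $I_q$.

For a fixed initial state $a$, the *strongest invariant* is the ideal of polynomials that vanish at $f_w(a)$ for all $w\in W$.

### 2.2 Triangular Programs

A program is *triangular* if its variables are divided into an ordered list of blocks, each of one of the following two kinds. Here $x'$ denotes the variables of the earlier blocks.

- A *scalar block* is one variable $y$. Each edge updates it by $y:=p(x',y)$, where $p$ is any polynomial.
- A *linear block* is a vector $y$. Each edge updates it by $y:=\lambda(x')Ay+b(x')$, where $A$ is a constant matrix, $\lambda$ is a polynomial and $b$ is a vector of polynomials.

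The blocks and their order are common to all edges, while $p,\lambda,A,b$ depend on the edge. The program is *nonsingular* if, on every edge, $\deg_y p\ge1$, $\lambda\neq0$ and $\det A\ne0$. The assignments need not be invertible.

In a nonsingular program each $f_w$ has a Jacobian determinant that is not identically zero, so $f_w$ is dominant. It therefore defines an injective endomorphism $\sigma_w(h)=h\circ f_w$ of the field $\mathcal F=k(x)$. If $ww'$ is $w$ followed by $w'$, then $\sigma_{ww'}=\sigma_w\sigma_{w'}$. For an endomorphism $\sigma$ of $\mathcal F$, we write
$$\operatorname{Per}(\sigma)=\{h\in\mathcal F:\sigma^Nh=h\text{ for some }N\ge1\}.$$
This field is algebraically closed in $\mathcal F$. Indeed, a power of $\sigma$ permutes the roots in $\mathcal F$ of any nonzero polynomial over $\operatorname{Per}(\sigma)$. Like every field between $k$ and $\mathcal F$, it is finitely generated over $k$.

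### 2.3 Algebraic Tools

All our fields have characteristic zero and finite transcendence degree over $\mathbb Q$, and they are presented explicitly. We freely use factorization and Gröbner basis computations over them. We also use three known results.

**(F1)** Given nonzero elements $a_1,\dots,a_r$ of such a field, the lattice $\{\nu\in\mathbb Z^r:\prod a_j^{\nu_j}=1\}$ is computable [6, 8]. Taking divisors reduces this to the case of algebraic numbers.

**(F2)** Given generators of a subfield $C$ of $k(x)$ over $k$, one can compute the ideal of algebraic relations of $x$ over $C$, and the algebraic closure of $C$ in $k(x)$ [3, 16].

**(F3)** (Schur) A finitely generated group of matrices over a field is finite if all its elements have finite order.

## 3 Workflow

**Theorem 3.1.** *There is an algorithm that, given a nonsingular triangular program and a location $q$, computes generators of $I_q$.*

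The algorithm has three stages.

1. For any single closed path $w$, it computes $\operatorname{Per}(\sigma_w)$ (§4).
2. For each location, it computes the field $C$ of rational functions conserved by all closed paths there. It enumerates conserved functions until the results of stage 1 certify that enough have been found (§5.1–5.2).
3. It turns these fields into ideals and composes them along the graph (§5.3).

In Figure 1(a), the function $c=s/(1-x)$ is conserved and $\mathcal F=k(c)(x)$. Each branch multiplies degrees in $x$ by 2 or 3, so $C=k(c)$. In Figure 1(b), the function
$$c=\frac{z}{y\,x(x+1)\cdots(x+T-1)}$$
is conserved, and Lemma 4.1 below gives $C=k(c)$. In both cases the ideal is generated by the numerator of $c-c^\circ$.

## 4 Theory

In this section we analyze one loop body. We define towers, solve first-order equations in them, and then embed the loop body in a tower.

### 4.1 Clean Towers

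A *tower* consists of an algebraically closed field $K$, fields $F_0=K$ and $F_i=F_{i-1}(t_i)$ with $t_i$ transcendental over $F_{i-1}$, and a $K$-endomorphism $\sigma$ of $F=F_m$. We require $\sigma t_i=p_i(t_i)$, where $p_i\in F_{i-1}[t]$ has one of three forms:

- a *sum step*, $p_i=t+\beta$;
- a *product step*, $p_i=\rho t$ with $\rho\ne0$;
- a *nonlinear step*, $\deg p_i\ge2$.

The tower is *clean* if every element fixed by $\sigma$ lies in $K$. Every periodic element then lies in $K$ too, since it is a root of a polynomial with fixed coefficients. So a clean tower stays clean when $\sigma$ is replaced by a positive power.

If $\sigma$ is extended to an algebraic extension of a clean tower, periodic elements still lie in $K$, because their minimal polynomials have periodic coefficients.

**Lemma 4.1.** *Let $F(t)$ be obtained from a clean tower $F$ by one step.*

1. *A nonlinear step is always clean.*
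2. *A sum step is clean if and only if $\beta\ne\sigma h-h$ for all $h\in F$.*
3. *A product step is clean if and only if $\rho^e\neq\sigma h/h$ for all $e\ge1$ and $h\in F^\times$.*

Parts 2 and 3 are Karr's criteria [12]. We include the argument because our $\sigma$ need not be surjective.

*Proof.* A nonlinear step multiplies the degree of a rational function of $t$ by $\deg p\ge2$, which proves 1. The conditions in 2 and 3 are necessary, since otherwise $t-h$ or $t^e/h$ is fixed.

Conversely, let $gP/Q\notin F$ be fixed, with $g\in F$ and $P,Q\in F[t]$ monic and coprime. Then $\sigma P$ and $\sigma Q$ are scalar multiples of $P$ and $Q$. Let $t^e+c_1t^{e-1}+\dots+c_e$ be a nonconstant one of these two polynomials. In a sum step, $\sigma c_1+e\beta=c_1$, which violates the condition. In a product step, $\sigma c_j=\rho^jc_j$, so the condition forces $P$ and $Q$ to be monomials. Then $gt^e$ is fixed for some integer $e\ne0$, which again violates the condition. ∎

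### 4.2 First-Order Equations

The next theorem makes the conditions of Lemma 4.1 decidable.

**Theorem 4.2.** *Let $F$ be a clean tower.*

1. *Given $a_1,\dots,a_r\in F^\times$, one can compute the lattice of all $\nu\in\mathbb Z^r$ such that $\prod a_j^{\nu_j}=\sigma h/h$ for some $h\in F^\times$.*
2. *Given $a\in F^\times$ and $b_1,\dots,b_r\in F$, one can compute a finite $K$-basis of the space of all $(c,h)\in K^r\times F$ with*
$$\sigma h=ah+\sum_j c_jb_j. \tag{1}$$

*Proof.* See Appendix A. ∎

The main difficulty is to locate the zeros and poles of $h$. Above a nonlinear step, $\sigma$ can map an irreducible polynomial to a reducible one. We therefore follow individual roots in the algebraic closure, where we prove that the orbit problem $\sigma^Nu=v$ is decidable.

### 4.3 Embedding a Loop Body

A loop body is usually not a clean tower, since it may have conserved quantities. We move these into $K$.

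**Theorem 4.3.** *Let $F$ be a clean tower. Extend $\sigma$ to the rational function field $F(y)$ by $\sigma y=p(y)$, where $p\in F[y]$ has positive degree. One can compute a clean tower that contains $F(y)$ and whose endomorphism restricts to a positive power of $\sigma$.*

*Proof.* See Appendix B. ∎

The proof may have to rebuild earlier steps. For example, $(x,y):=(x^2-2,\,xy)$ conserves $y^2/(x^2-4)$. Making this quantity a constant introduces $\sqrt{x^2-4}$. The substitution $x=z+1/z$, with $\sigma z=z^2$, restores the form of a tower.

**Theorem 4.4.** *Let $\sigma$ be a $k$-endomorphism of $\mathcal F=k(x)$ such that each $\sigma x_i$ is a polynomial of positive degree in $x_i$ over $k(x_1,\dots,x_{i-1})$. Then $\operatorname{Per}(\sigma)$ is computable.*

*Proof.* Starting from $k$, apply Theorem 4.3 once for each variable, each time with the current power of $\sigma$. We obtain a clean tower $K(t_1,\dots,t_m)\supseteq\mathcal F$ whose endomorphism restricts to some $\sigma^N$. Thus $\operatorname{Per}(\sigma)=\mathcal F\cap K$, and this is the fixed field of $\sigma^N$.

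The fields $\mathcal F$ and $K$ are linearly disjoint over their intersection. To see this, take a shortest $\mathcal F$-linear relation among given elements of $K$, with one coefficient equal to 1. Applying the endomorphism and subtracting shows that all coefficients are fixed. Hence
$$\operatorname{trdeg}(\mathcal F/\operatorname{Per}(\sigma))=\operatorname{trdeg}(K(x)/K)=\operatorname{rank}(\partial x_i/\partial t_j).$$
Call this number $r$. Enumerate elements of $\mathcal F$ fixed by $\sigma^N$ until $n-r$ of them are algebraically independent. The algebraic closure in $\mathcal F$ of the field they generate is $\operatorname{Per}(\sigma)$, and (F2) computes it. ∎

## 5 Nonlinear Invariant Computation

We now prove Theorem 3.1. We first simplify the linear blocks by variation of constants.

For each linear block $y$, add a square matrix $Y$ of new variables, updated by $Y:=AY$. The ideals of the original program are recovered from the new ones by elimination. In the coordinates $z=Y^{-1}y$, the update becomes
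$$z:=\lambda z+Y^{-1}A^{-1}b.$$
So we may assume that there is a chain $\mathcal F_0\subset\mathcal F_1\subset\dots\subset\mathcal F$ with two properties.

- $\mathcal F_0$ is generated by the entries of the matrices $Y$, on which every edge acts linearly and invertibly.
- $\mathcal F_i=\mathcal F_{i-1}(z_i)$, and every edge maps $z_i$ to a polynomial of positive degree in $z_i$ over $\mathcal F_{i-1}$.

Theorem 4.4 applies to each $\sigma_w$ once its linear action on $\mathcal F_0$ is put in triangular form over $k$.

Fix a location $q$, and let $M$ be the monoid of all $\sigma_w$ with $w$ a closed path at $q$. Put
$$C=\{h:\sigma h=h\text{ for all }\sigma\in M\},\qquad L=\bigcap_{\sigma\in M}\operatorname{Per}(\sigma).$$

For each location $r$ in the strongly connected component of $q$, choose paths $v_r$ from $q$ to $r$ and $u_r$ from $r$ to $q$. Take both to be empty if $r=q$. Let $S\subseteq M$ consist of the maps $\sigma_{v_ru_r}$, together with the maps $\sigma_{v_reu_{r'}}$ for the edges $e:r\to r'$ of the component.

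If $S$ fixes $h$, then $\sigma_e\sigma_{u_{r'}}h=\sigma_{u_r}h$, because $\sigma_{v_r}$ is injective. These equations telescope along any closed path at $q$. So $C$ is the fixed field of the finite set $S$.

### 5.1 From Periodic to Conserved Functions

**Lemma 5.1.** *Every element of $M$ restricts to an automorphism of $L$ of finite order. These restrictions form a finitely generated group $G$.*

*Proof.* For $\tau\in M$, let $L_\tau=\bigcap_{\sigma\in M}\operatorname{Per}(\tau\sigma)$. This field contains $L$ and is algebraically closed in $\mathcal F$. Choose $\theta\in M$ so that $L_\theta$ has maximal transcendence degree. For $\tau\in\theta M$ we have $L_\tau\supseteq L_\theta$, and therefore $L_\tau=L_\theta$.

Let $\tau\in\theta M$, $h\in L_\theta$ and $\sigma\in M$. Since $h$ is periodic under $\theta\sigma\tau$, the element $\tau h$ is periodic under $\tau\theta\sigma$. Thus $\tau L_\theta\subseteq L_{\tau\theta}=L_\theta$. The field $L_\theta$ is finitely generated and contained in $\operatorname{Per}(\tau)$, so $\tau$ acts on it as an automorphism of finite order.

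For any $\sigma\in M$ we now have $\theta\sigma L_\theta=L_\theta=\theta L_\theta$, so $\sigma L_\theta=L_\theta$. Choose $N\ge1$ such that $\theta^N$ is the identity on $L_\theta$. Then $\sigma$ agrees with $\theta^N\sigma$ on $L_\theta$, so it has finite order there. It follows that $L_\theta=L$, and the restrictions form a group.

For an edge $e:r\to r'$ of the component, let
$$g_e=(\sigma_{v_ru_r}|_L)^{-1}\,\sigma_{v_reu_{r'}}|_L\in G.$$
Injectivity of $\sigma_{v_r}$ gives $\sigma_e\sigma_{u_{r'}}=\sigma_{u_r}g_e$ on $L$. A closed path $e_1\cdots e_j$ at $q$ therefore acts on $L$ as $g_{e_1}\cdots g_{e_j}$. So the $g_e$ generate $G$. ∎

**Lemma 5.2.** *The group $G$ is finite. Hence $L$ is a finite extension of $C$.*

*Proof.* Let $L_i=L\cap\mathcal F_i$, and let $G_i$ be the group induced by $G$ on $L_i$. It is finitely generated and its elements have finite order. We show by induction on $i$ that it is finite.

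On $\mathcal F_0$, the monoid $M$ acts through invertible matrices. Their Zariski closure $\Gamma$ in the general linear group is an algebraic group. The elements of $\Gamma$ that fix $L_0$ pointwise form a closed subgroup $\Gamma'$. It is normalized by $M$, and hence by $\Gamma$. So $G_0$ embeds in the linear algebraic group $\Gamma/\Gamma'$ and is finite by (F3).

For $i\ge1$, the kernel $H$ of $G_i\to G_{i-1}$ has finite index, so it is finitely generated. The fields $L_i$ and $\mathcal F_{i-1}$ are linearly disjoint over $L_{i-1}$. Indeed, take a shortest $\mathcal F_{i-1}$-linear relation among given elements of $L_i$, with one coefficient equal to 1. Each $\sigma\in M$ has a power that fixes $L$ pointwise, and by minimality this power fixes all the coefficients. So they lie in $L_{i-1}$.

It follows that $H$ acts faithfully by $\mathcal F_{i-1}$-automorphisms on the compositum $\mathcal F_{i-1}L_i\subseteq\mathcal F_{i-1}(z_i)$. By Lüroth's theorem, $H$ embeds in $\mathrm{PGL}_2(\mathcal F_{i-1})$, which is a linear group. By (F3), $H$ is finite, and so is $G_i$. ∎

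### 5.2 Certifying That Nothing Is Missing

Given $\sigma_1,\dots,\sigma_m\in M$, form the ring
$$\mathcal F\otimes_{\operatorname{Per}(\sigma_1)}\mathcal F\otimes_{\operatorname{Per}(\sigma_2)}\cdots\otimes_{\operatorname{Per}(\sigma_m)}\mathcal F .$$
Each extension $\mathcal F/\operatorname{Per}(\sigma_j)$ is regular. So this ring is a domain, and its fraction field is regular over the first factor. Let $x^{(0)},\dots,x^{(m)}$ be the copies of $x$ in the factors, and define
$$\delta(\sigma_1,\dots,\sigma_m)=\operatorname{trdeg}\big(k(x^{(0)},x^{(m)})/k(x^{(0)})\big).$$
This number is computable by Theorem 4.4, (F2) and elimination. Informally, it is the dimension reached from a generic state by iterating the $m$ cycles one after another.

**Lemma 5.3.** *The maximum of $\delta$ over all finite sequences in $M$ equals $\operatorname{trdeg}(\mathcal F/L)$.*

*Proof.* Every $h\in L$ satisfies $h(x^{(0)})=h(x^{(m)})$, so $\delta\le\operatorname{trdeg}(\mathcal F/L)$.

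Take a sequence with maximal $\delta$. Let $V$ be the locus of $x^{(m)}$ over $k(x^{(0)})$, that is, the smallest variety over this field that contains the point. It is geometrically irreducible of dimension $\delta$.

Put any $\sigma\in M$ in front of the sequence, and call the new copy $x^{(-1)}$. By linear disjointness, $V$ is also the locus of $x^{(m)}$ over $k(x^{(-1)},x^{(0)})$. It is therefore contained in the locus $V'$ of $x^{(m)}$ over $k(x^{(-1)})$. The variety $V'$ is geometrically irreducible, and by maximality its dimension is at most $\delta$. So $V=V'$, and the smallest field of definition of $V$ lies in
$$k(x^{(-1)})\cap k(x^{(0)})=\operatorname{Per}(\sigma).$$
As $\sigma$ was arbitrary, $V$ is defined over $L\subseteq k(x^{(0)})$.

The multiplication map from the tensor product to its first factor sends $x^{(m)}$ to $x^{(0)}$. Hence $x^{(0)}\in V$, and $\operatorname{trdeg}(\mathcal F/L)\le\dim V=\delta$. ∎

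**Algorithm 1: Conserved functions at $q$.** Here $n=\operatorname{trdeg}(\mathcal F/k)$.

1. Enumerate finite sequences in $M$, and record the largest value $\delta$ seen.
2. In parallel, enumerate the elements of $\mathcal F$ fixed by $S$, and keep a maximal algebraically independent list $h_1,\dots,h_j$.
3. Stop when $\delta+j=n$.
4. Compute the algebraic closure of $k(h_1,\dots,h_j)$ in $\mathcal F$, and return its subfield fixed by $S$.

**Lemma 5.4.** *Algorithm 1 terminates and returns $C$.*

*Proof.* At all times,
$$\delta\le\operatorname{trdeg}(\mathcal F/L)=\operatorname{trdeg}(\mathcal F/C)\le n-j,$$
where the equality is Lemma 5.2. The first inequality eventually becomes an equality by Lemma 5.3, and the second does so by enumeration. The $h_i$ then form a transcendence basis of $L$, so the closure in step 4 is $L$. This is a finite-dimensional space over $k(h_1,\dots,h_j)$ on which $S$ acts linearly. Linear algebra gives $C$. ∎

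### 5.3 Invariant Extraction

**Lemma 5.5.** *If $W$ is the set of closed paths at $q$, then $I(W)$ is computable.*

*Proof.* Identify $\mathcal F$ with $k(x^\circ)$. Let $\mathfrak p\subseteq C[x]$ be the ideal of relations of $x^\circ$ over $C$, which (F2) computes. We claim that
$$I(W)=\mathfrak p\,\mathcal F[x]\cap k[x^\circ,x].$$
Applying $\sigma_w$ to a relation shows that it vanishes at $f_w(x^\circ)$. This gives the inclusion $\supseteq$.

Conversely, modulo $\mathfrak p\,\mathcal F[x]$, any $P\in I(W)$ has the form $\sum_{j=1}^m a_jb_j(x)$. Here $a_j\in\mathcal F$, and the $b_j$ are monomials whose values at $x^\circ$ are linearly independent over $C$. Let $U\subseteq\mathcal F^m$ be the span of the vectors $(\sigma(b_j(x^\circ)))_j$ for $\sigma\in M$.

Each $\sigma\in M$ maps $U$ into itself and preserves reduced echelon form. So it fixes the reduced echelon basis of $U$, whose entries therefore lie in $C$. If $U$ were a proper subspace, a nonzero linear form over $C$ would vanish on $(b_j(x^\circ))_j$, which is impossible. Thus $U=\mathcal F^m$. The vector $(a_j)$ annihilates $U$, so it is zero. ∎

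**Lemma 5.6.** *Let $W$ be a family of dominant polynomial maps $x^\circ\mapsto y$, and $W'$ any family of polynomial maps $y\mapsto x$. The ideal $I(WW')$ of their composites is the intersection of $k[x^\circ,x]$ with the ideal that $I(W)$ and $I(W')$ generate in $k(y)[x^\circ,x]$.*

*Proof.* Let $R=k(y)[x^\circ]/(I(W))$ and $R'=k(y)[x]/(I(W'))$. By dominance, the substitutions $y\mapsto f(x^\circ)$, for $f\in W$, define maps $R\to k(x^\circ)$. These maps are jointly injective. So are the maps $R'\to k(y)$ given by $x\mapsto f'(y)$, for $f'\in W'$.

Write the image of $P\in k[x^\circ,x]$ in $R\otimes_{k(y)}R'$ as $\sum r_i\otimes r_i'$, with the $r_i$ linearly independent over $k(y)$. Then $P\in I(WW')$ if and only if $\sum r_i\cdot r_i'(f'(y))=0$ in $R$ for every $f'$. This holds if and only if every $r_i'$ is zero. ∎

*Proof of Theorem 3.1.* Let $W_r$ be the set of closed paths at $r$. By cutting a path at last visits, we see that the paths from $q_0$ to $q$ form a finite union of sets
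$$W_{q_0}e_1W_{q_1}\cdots e_mW_{q_m},$$
where $e_1\cdots e_m$ is a simple path through $q_0,q_1,\dots,q_m=q$. The ideal of an edge $e$ is generated by the entries of $x-f_e(x^\circ)$. Lemmas 5.5 and 5.6 give the ideal of each set in the union, and $I_q$ is the intersection of these ideals. ∎

### 5.4 Consequences

**Corollary 5.7.** *For a triangular loop with one location and one edge, the strongest relaxed invariant is computable without the nonsingularity assumption.*

*Proof.* After a linear change of variables, the body satisfies $f_i\in k[x_1,\dots,x_i]$. We use induction on $n$. If every $f_i$ involves $x_i$, apply Theorem 3.1. Otherwise, let $i$ be the largest index for which this fails, and put
$$\varphi(x)=(x_{<i},f_{>i}(x)),\qquad \psi(x_{<i},x_{>i})=(f_{\le i}(x_{<i}),x_{>i}).$$
Then $\varphi$ is dominant and $f=\psi\circ\varphi$. The map $g=\varphi\circ\psi$ is triangular in $n-1$ variables, and $f^{j+1}=\psi\circ g^j\circ\varphi$.

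Induction gives the ideal of the family $\{g^j\}$. Its preimage under substitution of $\psi$ is the ideal of $\{\psi\circ g^j\}$. Compose with $\varphi$ using Lemma 5.6, and intersect with the ideal of the identity map. ∎

**Corollary 5.8.** *Let a nonsingular triangular program have rational coefficients. Let $a\in\mathbb R^n$ have algebraically independent coordinates, as almost every $a$ does. Substituting $x^\circ=a$ in the reduced Gröbner basis of $I_q$ gives generators of the ideal of all real polynomial invariants at $q$ from the initial state $a$.*

*Proof.* The conditions $P(f_w(a))=0$ are linear equations over $\mathbb Q(a)$ in the coefficients of $P$. Their real solutions are spanned by their solutions over $\mathbb Q(a)\cong\mathbb Q(x^\circ)$. After clearing denominators, these come from $I_q$. ∎

For a learner, the largest degree in the computed basis is a sufficient *maxDeg* for relaxed equalities. An ideal comparison also decides whether the equalities learned so far generate all of them.

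## 6 Fixed Initial States

Substituting any initial state in $I_q$ gives valid invariants, but a special state may have more. We show that these cannot be computed. The proof adapts the reduction of Hrushovski et al. [9] so that the program is nonsingular and triangular.

**Theorem 6.1.** *No algorithm computes the strongest invariant of a nonsingular triangular program from a given integer initial state. This holds even for programs with one location and only scalar blocks, in which each update has degree one in its own variable.*

*Proof.* A reset vector addition system has control states $1,\dots,N$ and counters $c_1,\dots,c_m$ over $\mathbb N$. Each transition increments a counter, decrements a positive counter, or resets a counter to zero. It is undecidable whether the set $R$ of reachable configurations is finite [7].

Use the variables $\varepsilon,s,c_1,\dots,c_m,z$, in this order. Initially $\varepsilon=0$, $z=1$, and $(s,c)$ is the initial configuration. Let $\chi_i(s)=\prod_{j\ne i}(s-j)$, where $j$ ranges over the control states. A transition from $i$ to $i'$ becomes an edge with $s:=\varepsilon s+i'$ and the following simultaneous updates.

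| Operation | Counter | Flag |
|---|---|---|
| increment | $c_j:=c_j+1$ | $z:=\chi_i(s)\,z$ |
| decrement | $c_j:=c_j-1$ | $z:=c_j\,\chi_i(s)\,z$ |
| reset | $c_j:=\varepsilon c_j$ | $z:=\chi_i(s)\,z$ |

Add one more edge, with $z:=2z$. Variables not mentioned are unchanged. The program has the stated form.

Since $\varepsilon$ stays zero, $z$ is nonzero exactly when the transitions taken form a legal run. Every configuration in $R$ occurs with infinitely many values of $z$. So the Zariski closure of the reachable states is the union of $\{0\}\times\overline R\times k$ and a subset of $\{z=0\}$. Its intersection with $\{z=1\}$ is finite if and only if $R$ is finite. The strongest invariant would let us decide this. ∎

Theorem 6.1 also shows that nonsingularity cannot be dropped from Theorem 3.1. A single edge $x:=a$ at the entry would restore the fixed initial state.

## 7 Related Work

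**Invariants of Bounded Degree.** Guess-and-Check [20] and G-CLN [21] learn invariants from traces within a given set of terms. Müller-Olm and Seidl [15] compute all invariants up to a given degree for polynomial programs. Bayarmagnai, Mohammadi and Prébet [2] do so for branching loops with fixed or parametric initial values. Amrollahi et al. [1] find invariants of loops without closed forms, but do not guarantee that all are found. These methods apply to programs outside our class, but they do not determine a sufficient degree. Clemente et al. [5] also exploit symbolic initial values, to rewrite a system of rational recurrences as a single recurrence.

**Strongest Invariants.** Rodríguez-Carbonell and Kapur [18] and Kovács [13] treat loops with exponential-polynomial closed forms. Humenberger, Jaroschek and Kovács [11] allow hypergeometric closed forms and branching. Their classes do not require a common block order, so they are incomparable with ours. Hrushovski et al. [9] treat all affine programs and prove uncomputability for polynomial programs. Müllner, Moosbrugger and Kovács [17] reduce the Skolem problem to the single-path polynomial case with a fixed initial state. To our knowledge, Theorem 3.1 is the first computability result without a degree bound that lets a variable depend on itself through an arbitrary nonconstant polynomial.

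**Difference Fields.** For towers of sums and products, Theorem 4.2 is due to Karr [12], and our degree bounds for those steps are his. Schneider [19] extends the theory to roots of unity. Chyzak et al. [4] solve linear equations for the single step $t\mapsto t^d$. The new parts of §4 are the treatment of arbitrary nonlinear steps inside a tower and the embedding theorem for such towers. The two cases in Appendix B reflect the classical exceptional role of power maps and Chebyshev polynomials; see [14].

**Groups and First Integrals.** Derksen, Jeandel and Koiran [6] compute the closure of a matrix group from its cyclic subgroups, using Schur's theorem. Section 5 carries this strategy to nonlinear, noninvertible maps. Lemma 5.3 is a version of the classical argument that a chain of irreducible varieties stabilizes. Huang, Liu and Zhang [10] recently gave an algorithm for rational first integrals of plane foliations, a continuous counterpart of computing $C$.

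## 8 Conclusion

For nonsingular triangular programs, relaxing the initial values turns an uncomputable problem into a computable one: all polynomial equality invariants can be found, in every degree and for any nondeterministic control flow. We prove no bound on the running time, and we do not treat inequality invariants. We leave open whether Theorem 3.1 holds for all programs with dominant polynomial assignments.

## A Proof for Theorem 4.2

Let $\Omega$ be an algebraic closure of $F$, and let $\Omega_i$ be the algebraic closure of $F_i$ in $\Omega$. Using factorization, extend $\sigma$ to $\Omega$ one element at a time. Comparing transcendence degrees gives $\sigma\Omega_i=\Omega_i$. So $\sigma$ is a computable automorphism of $\Omega$, and its periodic elements lie in $K$.

### A.1 The Orbit Problem

**Lemma A.1.** *Given $u\in\Omega\setminus K$ and $v\in\Omega$, there is at most one $N\in\mathbb Z$ with $\sigma^Nu=v$. One can decide whether it exists, and find it.*

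*Proof.* Uniqueness holds because $u$ is not periodic. It remains to compute a finite list of candidates for $N$.

We use induction on the least $i$ with $u\in\Omega_i$. Write $E=\Omega_{i-1}$ and $t=t_i$. We may assume that $v\in\Omega_i\setminus E$, since otherwise no $N$ exists.

**Nonlinear Case.** Let $d=\deg p_i$. For $g,h\in\Omega_i\setminus E$, put
$$(g:h)=\frac{[B:E(g)]}{[B:E(h)]},$$
where $B$ is any finite extension of $E(g,h)$. This positive rational number is computable and does not depend on $B$. We have $(\sigma g:\sigma h)=(g:h)$ and $(\sigma t:t)=d$. Therefore $(\sigma^Nu:t)=d^N(u:t)$, which leaves at most one candidate.

**Sum and Product Cases.** Here $\sigma$ is an automorphism of $E[t]$. Let $P_u,P_v\in E[t,U]$ be irreducible polynomials that vanish at $(t,u)$ and $(t,v)$, respectively. Both involve both variables.

Choose $c\in\mathbb Q$ at which the leading and constant coefficients of $P_u$, viewed as a polynomial in $t$, do not vanish. Then $P_u(t,c)$ has a root $\alpha\in E^\times$. If $\sigma^Nu=v$, then $\sigma^NP_u$ is a scalar multiple of $P_v$. So $\sigma^N(t-\alpha)$ is a scalar multiple of $t-\gamma$, where $\gamma$ is one of the finitely many roots of $P_v(t,c)$.

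Define $u_\alpha=t-\alpha$ in a sum step and $u_\alpha=t/\alpha$ in a product step. The last condition says that $\sigma^Nu_\alpha=u_\gamma$, with $\gamma\neq0$ in a product step. Define $\Delta_\alpha=\sigma u_\alpha-u_\alpha$ in a sum step and $\Delta_\alpha=\sigma u_\alpha/u_\alpha$ in a product step. These elements lie in $E$, and
$$\sigma^N\Delta_\alpha=\Delta_\gamma .$$

If $\Delta_\alpha\notin K$, induction gives at most one candidate for each $\gamma$. Suppose that $\Delta_\alpha\in K$. In a sum step, $\Delta_\alpha\ne0$ and $N=(\alpha-\gamma)/\Delta_\alpha$. In a product step, $\Delta_\alpha$ is not a root of unity and $\Delta_\alpha^N=\alpha/\gamma$, which (F1) solves. ∎

### A.2 Locating Zeros and Poles

Consider the last step of the tower. Write $F=F'(t)$, $\sigma t=p(t)$ and $d=\deg p$, and let $E$ be the algebraic closure of $F'$ in $\Omega$. Define $\pi:E\to E$ by
$$\pi(\alpha)=\sigma^{-1}(p(\alpha)).$$
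Let $e_\alpha$ be the multiplicity of $\alpha$ as a root of $p(t)-p(\alpha)$. Factoring $h\in F^\times$ over $E$ gives
$$\operatorname{ord}_\alpha(\sigma h)=e_\alpha\operatorname{ord}_{\pi\alpha}(h). \tag{2}$$
Since $\sum_\alpha(e_\alpha-1)=d-1$, every finite set $Z\subset E$ satisfies
$$\sum_{\alpha\in\pi^{-1}Z}e_\alpha=d|Z|,\qquad |\pi^{-1}Z|\ge d|Z|-(d-1). \tag{3}$$

If $d=1$, then $\pi$ is a bijection. Apart from the fixed point $0$ of a product step, we have $\sigma u_{\pi\alpha}=u_\alpha$, with $u_\alpha$ as in Lemma A.1. So all other orbits of $\pi$ are infinite, and Lemma A.1 solves $\pi^N\alpha=\gamma$ for $N$.

**Lemma A.2.** *Given a finite set $T\subset E$, one can compute a finite set $T^+\subset E$ that contains every finite set $Z\subset E$ satisfying*
$$\alpha\in Z\iff\pi\alpha\in Z\qquad\text{for all }\alpha\notin T.$$

*Proof.* Let $d=1$, and suppose that $Z$ meets an infinite orbit $\{\pi^j\alpha\}_{j\in\mathbb Z}$. The point before its first element in $Z$ belongs to $T$, and so does its last element in $Z$. We let $T^+$ consist of $0$ and all orbit segments between points of $T$.

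Let $d\ge2$, and add the critical points of $p$ to $T$. We have $\pi^{-1}Z\subseteq Z\cup T$, so (3) gives $|Z|\le|T|+1$. Choose $J$ with $d^J>|T|+1$, and put
$$T^+=\pi T\cup\dots\cup\pi^JT.$$
Suppose that $\alpha\in Z\setminus T^+$. For $1\le j\le J$, the set $\pi^{-j}\alpha$ avoids $T$. By induction on $j$, it lies in $Z$ and has $d^j$ elements. This contradicts the bound on $|Z|$. ∎

We now prove both parts of Theorem 4.2 by induction on the number of steps. For $F=K$, part 1 is (F1) and part 2 is linear algebra.

### A.3 Part 1

Let $T$ contain the critical points of $p$ and the zeros and poles in $E$ of all the $a_j$. Suppose that $\prod a_j^{\nu_j}=\sigma h/h$. By (2), Lemma A.2 applies to the set of zeros and poles of $h$ in $E$.

Let $g_1,\dots,g_s\in F'[t]$ be the minimal polynomials of the points of $T^+$. Then $h=h_0\prod g_l^{\mu_l}$ with $h_0\in F'$, and the equation becomes
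$$\prod_j a_j^{\nu_j}\prod_l (g_l/\sigma g_l)^{\mu_l}=\sigma h_0/h_0 .$$
By factorization, compute the lattice of pairs $(\nu,\mu)$ for which the left side lies in $F'$. Apply part 1 in $F'$ to the values of the left side on a basis of this lattice. Projecting the resulting sublattice to $\nu$ gives the answer.

### A.4 Part 2

It suffices to compute a finite-dimensional $K$-subspace of $F$ that contains every solution $h$. Equation (1) is then a linear system over $K$.

For $g\in F'(t)$ in lowest terms, let $\deg g$ be the degree of the numerator minus that of the denominator. Let $H(g)$ be the larger of the two degrees. Put $b=\sum c_jb_j$ and $B=H(a)+\sum H(b_j)$, so that $H(a)+H(b)\le B$.

Let $T$ contain the critical points of $p$, the zeros and poles of $a$, and the poles of the $b_j$. By (2) and Lemma A.2, the poles of $h$ in $E$ lie in $T^+$. We next bound their orders and $\deg h$.

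**Nonlinear Case.** We have $dH(h)=H(\sigma h)\le H(h)+B$, so $H(h)\le B$. This gives both bounds.

**Sum and Product Cases.** By (1) and (2), the pole order of $h$ at $\pi\alpha$ is at most the sum of the pole orders of $h$, $a$ and $b$ at $\alpha$. Summing along an infinite orbit shows that all pole orders on it are at most $B$.

Suppose that $e=\deg h>B+1$. Then (1) forces $\deg a=0$. Expand at infinity:
$$a=a_0+a_1t^{-1}+\cdots,\qquad h=h_et^e+h_{e-1}t^{e-1}+\cdots.$$
The term $b$ does not affect the coefficients of $t^e$ and $t^{e-1}$ in (1).

In a product step, the coefficient of $t^e$ gives $a_0\rho^{-e}=\sigma h_e/h_e$. By Lemma 4.1, at most one $e$ is possible, and part 1 in $F'$ finds it. Replacing $t$ by $1/t$ bounds the pole order at $0$ in the same way.

In a sum step, the two coefficients give
$$\sigma h_e=a_0h_e,\qquad \sigma h_{e-1}+e\beta\,\sigma h_e=a_0h_{e-1}+a_1h_e .$$
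So $g=h_{e-1}/h_e\in F'$ satisfies $\sigma g=g+a_1/a_0-e\beta$. By Lemma 4.1, at most one $e$ is possible, and part 2 in $F'$ finds it.

**Solving for the Coefficients.** In all cases we now know a nonzero $Q\in F'[t]$ and an integer $e$ such that every solution has $Qh\in F'[t]$ and $\deg h\le e$. Write $h=\sum_{j\le e}h_jt^j$ with $h_j\in F'$. Then $\sigma h=\sum_{j\le e}\sigma(h_j)p(t)^j$.

For $j=e,e-1,\dots,-\deg Q$, compare the coefficients of $t^{\max(dj,\;j+\deg a)}$ in (1). No $h_i$ with $i<j$ contributes, and we obtain
$$\lambda_j\,\sigma h_j-\lambda_j'\,h_j=R_j .$$
Here $\lambda_j,\lambda_j'\in F'$ are known and not both zero, and $R_j$ is a known $K$-linear function of $c,h_{j+1},\dots,h_e$.

If the previous coefficients lie in known finite-dimensional $K$-subspaces of $F'$, then so does $R_j$. We obtain such a subspace for $h_j$ as follows.

- If $\lambda_j\lambda_j'\ne0$, use part 2 in $F'$.
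- If $\lambda_j=0$, divide by $\lambda_j'$.
- If $\lambda_j'=0$, divide by $\lambda_j$, apply $\sigma^{-1}$ in $\Omega$, and intersect the resulting $K$-space with $F'$ by linear algebra.

Finally, $Qh$ is the polynomial part of $Q\sum_{j\ge-\deg Q}h_jt^j$. So $h$ lies in a computable finite-dimensional $K$-space. ∎

## B Proof for Theorem 4.3

A clean tower *extends* $F$ if it contains $F$ and its endomorphism restricts to a positive power of $\sigma$.

### B.1 Extracting Roots

**Lemma B.1.** *Let $F$ be a clean tower, $\ell$ a prime, and $g\in F_i^\times$ an element such that $\sigma g/g$ is an $\ell$-th power in $F$. One can compute a clean tower $\widetilde F$ extending $F$ in which $g$ is an $\ell$-th power. Moreover, each $\widetilde F_j$ is finite over $F_j$, and the generators $t_j$ with $j>i$ are unchanged.*

*Proof.* We use induction on $i$. For $i=0$, the root lies in $K$.

Let $i\ge1$. Write $t=t_i$ and $F'=F_{i-1}$, and use the notation of §A.2 for this step. We have $\sigma g=a^\ell g$, and $a\in F_i$ because $F_i$ is algebraically closed in $F$. We may multiply $g$ by an $\ell$-th power, or raise it to a power prime to $\ell$. Let
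$$Z=\{\alpha\in E:\ell\nmid\operatorname{ord}_\alpha g\}.$$
If $Z$ is empty, we may assume that $g\in F'$ and use induction. Suppose that $Z$ is not empty. By (2),
$$\alpha\in Z\iff \pi\alpha\in Z\ \text{ and }\ \ell\nmid e_\alpha .$$

If $d=1$, then $Z$ is a finite $\pi$-invariant set. So the step is a product step and $Z=\{0\}$.

If $d\ge2$, then $Z\subseteq\pi^{-1}Z$, and every point of $\pi^{-1}Z\setminus Z$ has $e_\alpha\ge\ell$. By (3),
$$(d-1)(|Z|-1)\le|\pi^{-1}Z\setminus Z|\le(d-1)|Z|/\ell .$$
Therefore either $|Z|=1$, or $|Z|=2$ and $\ell=2$.

**One Point.** The point $\alpha$ lies in $F'$, and we may assume that $g=g_0(t-\alpha)$ with $g_0\in F'$. Adjoin $z=g^{1/\ell}$ and put $\sigma z=az$. Then $F_i(z)=F'(z)$, and
$$(\sigma z)^\ell=\sigma(g_0)\big(p(\alpha+z^\ell/g_0)-\sigma\alpha\big).$$
The right side is a polynomial of degree $d\ell$ in $z$, so $\sigma z$ is a polynomial of degree $d$ in $z$. If $d=1$, then $\alpha=0$ and $\sigma z$ is a scalar multiple of $z$.

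**Two Points.** We may assume that $g=g_0((t-c)^2-D)$, where $g_0,c,D\in F'$ and $D\ne0$. Comparing leading coefficients in $\sigma g=a^2g$ shows that $\sigma g_0/g_0$ is a square. By induction, pass to an extension in which $g_0$ is a square. This keeps $t$ and replaces $\sigma$ by a power, for which $\sigma g/g$ is still a square. We keep the same notation and may now assume that $g_0=1$.

Adjoin $s=\sqrt g$ and put $\sigma s=as$. Let $z=t-c+s$, so that $D/z=t-c-s$ and $F_i(s)=F'(z)$. The elements $\sigma z$ and $\sigma(D/z)$ are the roots of
$$U^2-2(p(t)-\sigma c)\,U+\sigma D .$$
They are integral over $F'[z,z^{-1}]$, so they lie in this ring. Their product is in $F'^\times$, so they are monomials in $z$ with opposite exponents. Their sum has degree $d$, so the exponents are $d$ and $-d$. Changing the sign of $a$ exchanges the two roots. We may therefore assume that $\sigma z=\gamma z^d$ with $\gamma\in F'$.

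In both cases, replacing $t_i$ by $z$ gives a step of an allowed form. The later steps keep their forms. The new tower is finite over $F$, so it is clean. ∎

### B.2 Adjoining a Variable

If $\deg p\ge2$, then $F(y)$ is clean by Lemma 4.1. Otherwise $\sigma y=ay+b$ with $a\ne0$.

We may replace $F$ by any clean tower that extends it, keeping $y$ transcendental over the new tower. If $\sigma$ is replaced by $\sigma^N$, the update of $y$ remains affine, and $a$ becomes $a\,\sigma(a)\cdots\sigma^{N-1}(a)$. An equation $a^m=\sigma g/g$ is preserved by this replacement.

**Step 1: arrange that $a=\sigma s/s$ for some $s\in F^\times$.** Use Theorem 4.2(1) to decide whether $a^m=\sigma g/g$ for some $m\ge1$ and $g\in F^\times$. If not, adjoin $s$ by the product step $\sigma s=as$, which is clean by Lemma 4.1.

Otherwise, find $g$ by enumeration. If $m>1$, write $m=\ell m'$ with $\ell$ prime. By Lemma B.1, we may assume that $g=g_1^\ell$. Then $a^{m'}=\zeta\,\sigma g_1/g_1$ with $\zeta^\ell=1$, and replacing $\sigma$ by $\sigma^\ell$ removes $\zeta$. Repeat until $m=1$.

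**Step 2: arrange that $b/\sigma s=\sigma u-u$ for some $u\in F$.** Theorem 4.2(2) finds $u$ if it exists. If it does not, adjoin $u$ by a sum step, which is clean by Lemma 4.1.

**Step 3: enlarge the constants.** We have $\sigma(y/s)=y/s+b/\sigma s$. So $c=y/s-u$ is fixed, and $F(y)=F(c)$.

Write a periodic element of $F(c)$ in lowest terms with a monic denominator. Its coefficients are periodic, so it lies in $K(c)$. Now replace $K$ by an algebraic closure $\widetilde K$ of $K(c)$, with $\sigma$ acting trivially on $\widetilde K$, and keep all the steps. The resulting tower is algebraic over $F(c)$. Its fixed elements have minimal polynomials over $F(c)$ with fixed coefficients, so they are algebraic over $K(c)$ and lie in $\widetilde K$. This tower is clean and contains $F(y)$. ∎
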